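\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Crit}{\mathcal C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cov}{Cov}

\title{From frozen saddles to decision boundaries in diffusion models:\\[1mm]
the singular set of the probability-flow map}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
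Speciation in a diffusion model has been described as a bifurcation of the critical points of the noised density at a frozen noise variance $\eta$. The sampler is non-autonomous and does not follow these points, so it is not clear what they decide. We answer this question for the deterministic sampler in the limit $\eta\to0$. Let the data have a continuous positive density on a finite disjoint union of points, closed manifolds and smooth bounded domains. Assume that the distance to this support has finitely many critical points outside it, all nondegenerate. We prove that every trajectory converges, and that the discontinuity set of the generator is a finite union of embedded cells. There is exactly one cell for each critical point of the noised density that survives away from the support, and its codimension is the number of unstable directions of that point. The list of cells is independent of the density, and of score errors that act below a fixed noise level and are $O(\eta^{-b})$ in $C^1$ with $b<1$. For the exact score of a smooth positive density on a smooth bounded star-shaped domain, the generator is a diffeomorphism onto the domain. For the exact score of an arbitrary finite dataset we classify all trajectories, with no genericity assumption. For finite data in general position, two basins share a wall if and only if the two data points are Gabriel neighbours.
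\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model turns Gaussian noise into data by following the score of a family of noised densities $p_\eta$ \cite{Song}. Along the way a sample acquires its class, in a transition known as \emph{speciation} \cite{RA,BBBM}. Causin and Marta \cite{CM,CM2} study this transition through the critical points of $p_\eta$ at a frozen value of $\eta$. Their Lyapunov--Schmidt analysis identifies the generic event as a fold, at which a mode appears together with a saddle.

\medskip
\noindent One would like to read the mode as a class and the saddle as a decision boundary. The frozen picture does not justify this reading, because the landscape changes on the same time scale as the trajectories move. Modes can appear and disappear again, and the critical points are not solutions of the sampling equation. The passage to the non-autonomous dynamics is left open in \cite[Section~9]{CM}, and the difference between the geometric and the dynamical notions of speciation is also stressed in \cite{GB,Boz}.

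For the deterministic sampler the question has a precise form. This sampler defines a map $T$ from latent vectors to data, known in transport theory as the Kim--Milman map \cite{KM}. A sharp decision is a discontinuity of $T$. Where is $T$ discontinuous, and which frozen critical points are responsible?

\medskip
\noindent Lipschitz bounds for $T$ are known under log-concavity assumptions and suitable perturbations of them \cite{KM,MS,FMS}. For singular data, Wan et al.\ \cite{Wan} prove convergence of almost every trajectory under regularity assumptions on the data. For finite data, Baptista et al.\ \cite{Bap} confine the exceptional limit points to the Voronoi boundaries, and Liu and Zuazua \cite{LZ} reduce the small-noise dynamics to a subgradient inclusion for squared distances. The closest results concern the basins of the data points. Pierret et al.\ \cite{Pie} show that these are open and simply connected, and homeomorphic to balls under an additional assumption. They also give a four-point example whose adjacency pattern differs from that of optimal transport. Bozorgnia \cite{Boz} shows that the basins of three non-collinear atoms of equal weight are optimal-transport cells only for an equilateral triangle. To our knowledge, the structure of the exceptional set, which carries all the decision boundaries, has not been determined.

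\medskip
\noindent We obtain the following results.
\begin{itemize}
\item \emph{Surviving saddles are the singularities of the sampler.} For a continuous positive density on a smooth compact support with nondegenerate distance function, the discontinuity set of $T$ has one cell for each branch of critical points of $p_\eta$ that stays away from the support as $\eta\to0$. A branch with $\iota$ unstable directions gives an embedded copy of $\R^{d-\iota}$ (Theorem~\ref{thm:main}).
\item \emph{Rigidity.} In the same setting, the number and the dimensions of the cells depend only on the support. They are unchanged by the score errors of Assumption~\ref{ass:error}, which may be large and need not be gradients.
\item \emph{All finite datasets.} With the exact score and no genericity assumption, the latent space is a finite disjoint union of homeomorphic images of explicit polyhedral cones. Every basin is homeomorphic to $\R^d$ (Theorem~\ref{thm:finite}).
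\item \emph{Walls and folds.} For finite data in general position, the walls between basins are indexed by the edges of the Gabriel graph, whatever the weights. If the bifurcations are finitely many folds, their signed counts give the number of cells of each dimension (Corollaries~\ref{cor:walls} and~\ref{cor:sum}).
\item \emph{Regularity without convexity.} For the exact score of a smooth positive density on a smooth bounded domain, $T$ is a diffeomorphism from the complement of its singular set onto the domain. The singular set is empty if the domain is star-shaped (Corollary~\ref{cor:domain}). For comparison, Brenier's map is continuous in general only for convex targets \cite{Caf}, and otherwise is regular outside a closed null set \cite{FK}.
\end{itemize}

\noindent We rely on the critical point theory of distance functions \cite{GS,Lie,GJ}. The local analysis uses Wa\.zewski's retraction argument \cite{Con} and an indefinite Lyapunov form in the manner of \cite{Lew}. The difficulty is that the limiting vector field is discontinuous exactly at the points of interest, and its forward solutions are not unique there. The stable manifold theorem therefore cannot be applied to it.

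\medskip
\noindent Structure of the paper. Section~\ref{sec:setting} defines the sampler and its singular set, and Section~\ref{sec:examples} gives examples. Section~\ref{sec:limit} studies the zero-noise limit for arbitrary compactly supported data. Sections~\ref{sec:finite} and~\ref{sec:smooth} treat finite data and smooth supports. Section~\ref{sec:cons} draws the consequences, and Section~\ref{sec:disc} discusses the limits of the analysis. Two technical proofs are deferred to Appendix~\ref{sec:proofs}.

\section{The deterministic sampler and its singular set}\label{sec:setting}

\subsection{Noising and denoising}
Let $p_0$ be a probability measure with compact support $K\subset\R^d$, and let $p_\eta=p_0*\mathcal N(0,\eta I)$. The Ornstein--Uhlenbeck parametrization differs from this one by a deterministic rescaling \cite[Section~2]{CM}. Put $S_\eta=\nabla\log p_\eta$ and $H_\eta=\nabla^2\log p_\eta$. Let $m_\eta(x)$ and $C_\eta(x)$ be the mean and the covariance of $Y$ under the posterior, which is proportional to $e^{-|x-y|^2/2\eta}p_0(dy)$. Tweedie's identities read
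\begin{equation}\label{eq:tweedie}
\eta S_\eta(x)=m_\eta(x)-x,\qquad Dm_\eta=C_\eta/\eta\succeq0 .
\end{equation}
Throughout, the clocks $\eta,\sigma,s,\tau$ are tied by $\sigma=\sqrt\eta=e^{-s}=1/\tau$, and a dot denotes $d/ds$. With a score error $\delta S_\eta$, the probability-flow ODE $dx/d\eta=-\frac12(S_\eta+\delta S_\eta)$ becomes
\begin{equation}\label{eq:ode}
\dot x=m_\eta(x)-x+e_\eta(x),\qquad e_\eta:=\eta\,\delta S_\eta .
\end{equation}
The following assumption is always in force. The exact score is the case $e=0$.

\begin{assumption}[Admissible error]\label{ass:error}
The fields $e$ and $D_xe$ are continuous and bounded on $\R^d\times(0,\infty)$. They vanish for large $\eta$ and tend to zero uniformly as $\eta\to0$. Moreover $\int_0^1\|e_\eta\|_\infty\,d\eta/\eta<\infty$.
\end{assumption}

\noindent The conditions at $\eta=0$ hold if $\|\delta S_\eta\|_{C^1}=O(\eta^{-b})$ with $b<1$. In the variable $\xi=\tau x$, equation \eqref{eq:ode} is
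\begin{equation}\label{eq:latent}
\frac{d\xi}{d\tau}=\nabla\Psi_\tau(\xi)+e_\eta(\xi/\tau),\qquad
\Psi_\tau(\xi):=\frac1\tau\log\int e^{\tau\ip{\xi}{y}-\tau^2|y|^2/2}\,p_0(dy).
\end{equation}
The right-hand side is bounded and extends smoothly to $\tau=0$. We call $z=\xi(0)$ the \emph{latent vector}, and we write $T_\eta(z)$ for the state $x$ at level $\eta$. Each $T_\eta$ is a $C^1$ diffeomorphism of $\R^d$. For $e=0$ it sends $\mathcal N(0,I)$ to $p_\eta$. With $R=\max_K|y|+\|e\|_\infty$ we have
\begin{equation}\label{eq:apriori}
|T_\eta(z)-\sigma z|\le R .
\end{equation}
Since $\Psi_\tau$ is convex, the distance between two solutions of \eqref{eq:latent} is nondecreasing when $e=0$. In general it loses at most a factor $\exp(-\int\|De_\eta\|_\infty ds)$, so that
\begin{equation}\label{eq:expand}
|T_\eta(z)-T_\eta(z')|\ge\sigma^{1+o(1)}|z-z'|\qquad(\eta\to0),
\end{equation}
uniformly in $z,z'$.

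\subsection{Critical points of the distance}
Let $d_K(x)=\dist(x,K)$, and let $\Gamma(x)$ be the set of points of $K$ nearest to $x$.

\begin{definition}
A point $c$ is \emph{critical for $d_K$} if $c\in\conv\Gamma(c)$. We denote the set of these points by $\Crit$; it contains $K$. The \emph{generator} is $T(z)=\lim_{\eta\to0}T_\eta(z)$, wherever the limit exists. The \emph{singular set} and the \emph{cell} of $c$ are
\[
\Sigma=\{z:\ d_K(T_\eta(z))\not\to0\},\qquad W(c)=\{z:\ T(z)=c\}.
\]
If $K$ is finite, the cell of a data point is called its \emph{basin}.
\end{definition}

\section{Introductory examples}\label{sec:examples}
We first illustrate what the theorems below say in simple cases.

\paragraph{Three points in the plane.}
An acute triangle has seven critical points: the vertices, the midpoints of the sides and the circumcentre. The latent plane accordingly consists of three basins, three walls and one further point. In an obtuse triangle, the circumcentre and the midpoint of the longest side are not critical. There are then only two walls, and the basins of the two acute vertices do not touch, however small the weight of the obtuse vertex. In a right triangle the midpoint of the hypotenuse is a degenerate critical point, and for the exact score its cell is homeomorphic to a closed half-line.

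\paragraph{An ellipse.}
Let $K$ be a plane ellipse with semi-axes $a>b$. The only critical point outside $K$ is the centre, and it has two unstable directions. One comes from the competition between its two nearest points. The other comes from curvature and has rate $b^2/(a^2-b^2)$. For every continuous positive density on $K$, exactly one latent vector fails to produce a point of the ellipse.

\paragraph{Stars and horseshoes.}
Let $K$ be star-shaped about the origin. Then $\ip{c-y}{y}\ge0$ for $y\in\Gamma(c)$, and hence $\ip{c-y}{c}\ge d_K(c)^2$. If $c\in\conv\Gamma(c)$, averaging over $y$ gives $d_K(c)=0$. Thus $\Crit=K$, and there is no singular set. In contrast, for a plane horseshoe whose mouth is narrower than its cavity, $d_K$ has a local maximum in the cavity. Under the assumptions of Theorem~\ref{thm:main} the generator is then discontinuous, although the support is contractible.

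\section{The zero-noise limit of the landscape}\label{sec:limit}
In this section $p_0$ is an arbitrary compactly supported law. Set
\[
f_s(x)=\eta\log\int e^{-|x-y|^2/2\eta}\,p_0(dy),\qquad f=-\tfrac12d_K^2 ,
\]
so that $\nabla f_s=m_\eta-x$. The functions $\psi_s=f_s+\frac12|x|^2$ and
$\psi=f+\frac12|x|^2=\max_{y\in K}\bigl(\ip xy-\frac12|y|^2\bigr)$
are convex, with $\nabla\psi_s=m_\eta$ and $\partial\psi=\conv\Gamma$. The limiting dynamics is
\begin{equation}\label{eq:incl}
\dot x\in\conv\Gamma(x)-x .
\end{equation}
This limit is known, both for the Burgers equation \cite{Bog} and for diffusion samplers \cite{LZ}. We prove the facts that we need.

\begin{lemma}[Limit of the landscape]\label{lem:limit}
Let $B\subset\R^d$ be compact and $\epsilon_s=\sup_B(f-f_s)$.
\begin{enumerate}[label=(\roman*)]
\item $f_s\le f$ and $\epsilon_s\to0$. If $p_0(B(y,r))\ge\kappa r^d$ for some $\kappa>0$, all $y\in K$ and all $r\le1$, then $\epsilon_s=O(\eta\log(1/\eta))$.
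\item $\partial_sf_s\ge0$, and the posterior satisfies $\E|x-Y|^2\le d_K(x)^2+2\epsilon_s$ for $x\in B$.
\item If $B\cap\Crit=\emptyset$, then $\liminf_{s\to\infty}\inf_B|\nabla f_s|>0$.
\item Let $x_n$ solve \eqref{eq:ode}, let $s_n\to\infty$, and let $x_n(s_n)$ be bounded. Then a subsequence of $x_n(s_n+\cdot)$ converges locally uniformly on $\R$ to a solution of \eqref{eq:incl}.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The bound $f_s\le f$ is immediate. Restricting the integral to a ball around a nearest point gives
\[
f_s\ge-\tfrac12(d_K+r)^2+\eta\log\inf_{y\in K}p_0(B(y,r)),
\]
and the infimum is positive by compactness. For the rate take $r=\eta$.

(ii) Differentiation gives $\partial_sf_s=-2f_s-\E|x-Y|^2$. This equals $2\eta$ times the relative entropy of the posterior with respect to $p_0$, so it is nonnegative. Both claims follow.

(iii) By (i) and the subgradient inequality, if $x_n\to x$ and $\eta_n\to0$, every limit point of $m_{\eta_n}(x_n)$ lies in $\partial\psi(x)$. Hence $\nabla f_{s_n}(x_n)\to0$ forces $x\in\Crit$.

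(iv) The shifted curves are bounded and equi-Lipschitz on compact intervals. Along a subsequence they converge locally uniformly, and their derivatives converge weakly. Pass to the limit in $\psi_s(x')\ge\psi_s(x_n)+\ip{\dot x_n+x_n-e_\eta}{x'-x_n}$ for $x'$ in a countable dense set.
\end{proof}

\begin{lemma}[Convergence and absence of returns]\label{lem:lyap}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Along every solution of \eqref{eq:ode}, $d_K$ converges and all limit points belong to $\Crit$.
\item Let $c$ be an isolated point of $\Crit$ and let $\delta>0$. There are $\varepsilon>0$ and $s_0$ with the following property. If $x(s)\to c$ and $|x(s_1)-c|<\varepsilon$ for some $s_1\ge s_0$, then $|x(s)-c|<\delta$ for all $s\ge s_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $V(s)=f_s(x(s))-\frac12\int_s^\infty\|e_\eta\|_\infty^2\,ds'$. By Lemma~\ref{lem:limit}(ii), $\dot V\ge\frac12|\nabla f_s|^2$. Since $V\le0$, it converges. The trajectory is bounded as $s\to\infty$ by \eqref{eq:apriori}, so $V-f(x)\to0$ and $d_K$ converges.

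The speed is bounded on bounded sets. By Lemma~\ref{lem:limit}(iii), each late passage near a given noncritical point therefore raises $V$ by a fixed amount. This proves (i).

For (ii), shrink $\delta$ so that the shell $\delta/2\le|x-c|\le\delta$ misses $\Crit$. A late crossing of this shell raises $V$ by a fixed amount. But $V(\infty)-V(s_1)=f(c)-V(s_1)$ is smaller than that amount if $\varepsilon$ is small and $s_0$ is large.
\end{proof}

These lemmas already identify the points that the sampler can reach. Let $\mathcal A$ be the set of endpoints $x(0)$ of the bounded solutions of \eqref{eq:incl} on $(-\infty,0]$. For finite data this construction is that of the flow complex \cite{GJ}.

\begin{proposition}[Reachable set]\label{prop:reach}
A point $x$ belongs to $\mathcal A$ if and only if $T_\eta(z_\eta)\to x$ for some latent vectors with $|z_\eta|=o(\eta^{-1/2})$. Moreover, $\mathcal A=K$ if and only if $\Crit=K$.
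\end{proposition}

\begin{proof}
Given such $z_\eta$, Lemma~\ref{lem:limit}(iv) and \eqref{eq:apriori} produce a solution of \eqref{eq:incl} that ends at $x$ and is bounded by $R$.

Conversely, let $x$ be the endpoint of a solution bounded by $M$, and put $z_\eta=T_\eta^{-1}(x)$. Backward solutions of \eqref{eq:incl} are unique, since $\partial\psi$ is monotone. By Lemma~\ref{lem:limit}(iv), for fixed $t>0$ the trajectory of $z_\eta$ has norm at most $M+o(1)$ at time $s-t$. Then \eqref{eq:apriori} gives $\sigma|z_\eta|\le e^{-t}(M+R+o(1))$, and $t$ is arbitrary.

Constant solutions show that $\Crit\subset\mathcal A$. Along \eqref{eq:incl}, the chain rule for convex functions gives $\frac d{ds}f(x)=|\dot x|^2$ a.e. Suppose that $\Crit=K$ and that a bounded solution ends outside $K$. Its past lies in a compact set disjoint from $\Crit$, on which $|\dot x|$ is bounded below. Thus $f\to-\infty$ in the past, a contradiction.
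\end{proof}

\section{Finite data: classification of all trajectories}\label{sec:finite}
Let $p_0=\sum_{y\in K}\omega_y\delta_y$, with $K$ finite and all $\omega_y>0$. A critical point $c$ is the unique point of the affine hull of $\Gamma(c)$ that is equidistant from $\Gamma(c)$, so $\Crit$ is finite. The normal cone of $\conv\Gamma(c)$ at $c$ is
\[
N_c=\{u\in\R^d:\ \ip u{y-c}\le0\ \text{ for all }y\in\Gamma(c)\}.
\]
Its codimension is the dimension of the smallest face containing $c$. For a data point, $N_c=\R^d$.

\begin{theorem}[Cone decomposition of the latent space]\label{thm:finite}
Let $K$ be finite and $e=0$. For every $z\in\R^d$ there are $c\in\Crit$ and $u\in N_c$ such that
\begin{equation}\label{eq:expansion}
T_\eta(z)=c+\sqrt\eta\,u+o(\sqrt\eta).
\end{equation}
Every such pair $(c,u)$ arises from exactly one latent vector $z=Z_c(u)$. The map $Z_c$ is a $1$-Lipschitz homeomorphism of $N_c$ onto $W(c)$.
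\end{theorem}

\begin{proof}
By Lemma~\ref{lem:lyap}(i), every trajectory converges to some $c\in\Crit$. Fix $c$ and translate the data so that $c=0$; this does not change the latent vectors. Put $\Gamma=\Gamma(0)$ and $r=d_K(0)$. Adding a function of $\tau$ to $\Psi_\tau$, we may take
\[
\Psi_\tau(\xi)=\frac1\tau\log\sum_{y\in K}\omega_y\exp\Bigl(\tau\ip\xi y-\frac{\tau^2}2(|y|^2-r^2)\Bigr).
\]
Expansion \eqref{eq:expansion} says that $\xi(\tau)\to u$.

Hoffman's bound \cite{Hof} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Since $0\in\conv\Gamma$, it gives $\kappa>0$ with
\[
\max_{y\in\Gamma}\ip\xi y\ge\kappa\dist(\xi,N_0)\qquad\text{for all }\xi .
\]
Choose $\delta\in(0,\kappa/2]$ such that $\delta|y|\le\frac14(|y|^2-r^2)$ for all $y\in K\setminus\Gamma$.

\smallskip
\emph{Approximate solutions.} Let $F\subset\Gamma$ consist of the points in the smallest face of $\conv\Gamma$ containing $0$. Then $0$ is a strictly positive combination of $F$, so $N_0\perp F$. There is a vector $\nu$ with $\ip\nu y=0$ on $F$ and $\ip\nu y\le-1$ on $\Gamma\setminus F$. The function $b\mapsto\sum_F\omega_ye^{\ip by}$ is coercive on $\operatorname{span}F$, and its minimizer satisfies $\sum_F\omega_ye^{\ip by}y=0$. For $u\in N_0$ put
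\[
a_u(\tau)=u+\frac{b+2\nu\log\tau}{\tau},\qquad \tau\ge\tau_u:=\max(\tau_0,|u|/\delta),
\]
where $\tau_0$ is a large constant.

At $a_u(\tau)$, the terms of the sum defining $\Psi_\tau$ equal $\omega_ye^{\ip by}$ on $F$. They are $O(\tau^{-2})$ on $\Gamma\setminus F$, and exponentially small in $\tau^2$ outside $\Gamma$. Hence $|\nabla\Psi_\tau(a_u)-a_u'|\le C\tau^{-2}\log\tau$, uniformly in $u$. By monotonicity of $\nabla\Psi_\tau$, every solution satisfies $\frac d{d\tau}|\xi-a_u|\ge-C\tau^{-2}\log\tau$. Integrating, we get
\begin{equation}\label{eq:backward}
|\xi(\tau)-u|\le|\xi(\tau')-u|+C\,\frac{\log\tau}{\tau},\qquad \tau_u\le\tau\le\tau'.
\end{equation}

\emph{Existence and uniqueness.} Apply \eqref{eq:backward} to the solution with $\xi(\tau')=u$, and let $\tau'\to\infty$ along a subsequence. This gives a solution converging to $u$. Distances between solutions are nondecreasing. The solution is therefore unique, and $|Z_0(u)-Z_0(u')|\le|u-u'|$. Distinct limits require distinct latent vectors, so $Z_0$ is injective.

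\smallskip
\emph{Surjectivity.} Let $x=\xi/\tau\to0$, and choose $\tau_1\ge\tau_0$ such that $|x|\le\delta/2$ for $\tau\ge\tau_1$. Let $\Pi$ be the projection onto $N_0$, and put $\Delta=|\xi-\Pi\xi|$. For $\tau\ge\tau_1$ we have $|\Pi\xi|\le\delta\tau$. All exponents in $\Psi_\tau(\Pi\xi)$ are then nonpositive, so $\Psi_\tau(\Pi\xi)\le0$. With $C_0=\max_y\log(1/\omega_y)$, convexity gives
\[
\frac d{d\tau}\frac{\Delta^2}2=\ip{\xi-\Pi\xi}{\nabla\Psi_\tau(\xi)}\ge\Psi_\tau(\xi)-\Psi_\tau(\Pi\xi)\ge\kappa\Delta-\frac{C_0}\tau .
\]
If $\Delta>2C_0/(\kappa\tau)$ at some $\tau\ge\tau_1$, then $\Delta'\ge\kappa/2$ from that time on, which contradicts $x\to0$. Thus $\Delta\le2C_0/(\kappa\tau)$ for $\tau\ge\tau_1$.

Take $\tau'\ge\tau_1$ and $u'=\Pi\xi(\tau')$. We claim that $|u'|\le\delta\tau_1$. Otherwise $\tau=|u'|/\delta$ lies in $[\tau_1,\tau']$, and \eqref{eq:backward} gives $|\xi(\tau)|\ge\delta\tau-1>\delta\tau/2$, provided $\tau_0$ is large. This contradicts the choice of $\tau_1$. As $\tau'\to\infty$, the points $u'$ therefore have a limit point $u\in N_0$ with $|u|\le\delta\tau_1$. By \eqref{eq:backward}, $\xi\to u$.

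\smallskip
\emph{Continuity of the inverse.} By Lemma~\ref{lem:lyap}(ii), the same $\tau_1$ works for all $z\in W(0)$ near a given one. Hence $Z_0^{-1}$ is locally bounded. Its graph is closed, so it is continuous.
\end{proof}

\section{Smooth supports and perturbed scores}\label{sec:smooth}

\subsection{Nondegenerate critical points}
\begin{assumption}[Smooth support]\label{ass:smooth}
$K$ is a finite disjoint union of points, compact smooth submanifolds without boundary, and closures of bounded smooth domains. On each piece, $p_0$ has a continuous positive density with respect to the Hausdorff measure of the corresponding dimension.
\end{assumption}

\begin{assumption}[Nondegeneracy]\label{ass:nondeg}
The set $\Crit\setminus K$ is finite, and each of its points $c$ satisfies the following conditions.
\begin{enumerate}[label=(N\arabic*)]
\item $\Gamma(c)=\{y_0,\dots,y_k\}$ is affinely independent, and $c=\sum_iw_i^*y_i$ with $w_i^*>0$ and $\sum_iw_i^*=1$.
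\item Each $y_i$ is a nondegenerate minimum of $|c-\cdot|^2$ on its piece, or on the boundary of that piece if it is a domain. We write $q_i(x)$ for its smooth continuation to $x$ near $c$, and $F_i(x)=-\frac12|x-q_i(x)|^2$. Thus $\nabla F_i=q_i-x$.
\item Let $P$ be the orthogonal projector onto $L=\{y_0-c,\dots,y_k-c\}^\perp$. The symmetric operator $\Lambda=P\sum_iw_i^*\nabla^2F_i(c)|_L$ is invertible.
\end{enumerate}
The \emph{index} $\iota(c)$ is $k$ plus the number of positive eigenvalues of $\Lambda$. Note that $k\ge1$.
\end{assumption}

These are the usual Morse conditions for a minimum of smooth functions \cite{GR}; see \cite{ACD} for generic submanifolds. For finite $K$, (N2) and (N3) are automatic, $\Lambda=-I$ and $\iota(c)=k$. We then say that $K$ is in \emph{general position} if (N1) holds at every critical point. Almost every configuration has this property, since a failure places one data point on the smallest circumsphere of a simplex formed by others.

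\begin{theorem}[Singular set of the generator]\label{thm:main}
Under Assumptions~\ref{ass:error}--\ref{ass:nondeg} the following hold.
\begin{enumerate}[label=(\roman*)]
\item $T(z)$ exists for every $z$. The set $\Sigma$ is closed and is the disjoint union of the cells $W(c)$, $c\in\Crit\setminus K$. Outside $\Sigma$, the map $T$ is continuous and takes values in $K$.
\item Each of these cells is an embedded $C^1$ submanifold homeomorphic to $\R^{d-\iota(c)}$.
\item The singularities are not removable. If $z\in W(c)\subset\Sigma$ and $y\in\Gamma(c)$, there are $z_n\notin\Sigma$ with $z_n\to z$ and $T(z_n)\to y$.
\item Fix a sufficiently small $\delta>0$. For all small $\eta$, the critical points of $p_\eta$ in $\{d_K\ge\delta\}$ are points $c_\eta\to c$, one for each $c\in\Crit\setminus K$. The Hessian $H_\eta(c_\eta)$ is invertible and has exactly $\iota(c)$ positive eigenvalues.
\end{enumerate}
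In particular, $T$ is continuous on $\R^d$ if and only if all critical points of $p_\eta$ approach $K$ as $\eta\to0$.
\end{theorem}

\subsection{Trajectories that reach the support}
\begin{lemma}[Capture]\label{lem:capture}
Let Assumption~\ref{ass:smooth} hold.
\begin{enumerate}[label=(\roman*)]
\item $\Sigma$ is closed. On its complement, $T$ exists, is continuous and takes values in $K$.
\item Let $c\in\R^d$, $y\in\Gamma(c)$ and $x^*=y+\theta(c-y)$ with $0\le\theta<1$. If $\eta_n\to0$ and $T_{\eta_n}(z_n)\to x^*$, then $z_n\notin\Sigma$ for large $n$, and $T(z_n)\to y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The set $K$ has a tubular neighbourhood. Hence there is $a>0$ such that every $x$ with $d_K(x)\le2a$ has a unique nearest point $q$, and $|x-y|^2-d_K(x)^2\ge\frac12|y-q|^2$ for $y\in K$. Lemma~\ref{lem:limit} gives
\begin{equation}\label{eq:conc}
\E|Y-q|^2\le4\epsilon_s=O(\eta\log(1/\eta)).
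\end{equation}
In this neighbourhood $|\dot x-(q-x)|\le\beta(s):=2\sqrt{\epsilon_s}+\|e_\eta\|_\infty$, and $\beta$ is integrable at infinity. In particular $\frac d{ds}d_K\le-d_K+\beta$. If $s_1$ is large and $d_K(x(s_1))<a$, the trajectory stays in the neighbourhood, $d_K\to0$, and
\begin{equation}\label{eq:length}
\int_{s_1}^\infty|\dot x|\,ds\le d_K(x(s_1))+2\int_{s_1}^\infty\beta\,ds .
\end{equation}
All claims follow from \eqref{eq:length} and the continuity of the maps $T_\eta$.

(ii) For $y'\in K$, the inequality $|c-y'|\ge|c-y|$ gives $|x^*-y'|^2-|x^*-y|^2\ge(1-\theta)|y'-y|^2$. If $y'\in\Gamma(x)$, the left-hand side is at most $2\ip{x-x^*}{y'-y}$. Hence $|y'-y|\le\frac2{1-\theta}|x-x^*|$. The same bound holds with $x^*$ replaced by any point of $[x^*,y]$. By Gronwall's inequality, $y+e^{-t}(x^*-y)$ is the only forward solution of \eqref{eq:incl} from $x^*$. Now apply Lemma~\ref{lem:limit}(iv) on a long interval, and then \eqref{eq:length}.
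\end{proof}

\subsection{Reduction near a critical point}
Fix $c\in\Crit\setminus K$. Partition $K$ into Borel sets $K_0,\dots,K_k$, where $K_i$ contains a relative neighbourhood of $y_i$. Define $F_i^s$ like $f_s$, with the integral restricted to $K_i$. Then $f_s=\eta\log\sum_ie^{F_i^s/\eta}$ exactly.

\begin{lemma}[Laplace asymptotics; proof in Appendix~\ref{app:laplace}]\label{lem:laplace}
On a ball around $c$, $F_i^s\to F_i$ in $C^2$ and $\partial_sF_i^s\to0$ in $C^1$ as $s\to\infty$.
\end{lemma}

We resolve the discontinuity of the limiting field by using the posterior log-odds as coordinates. Put
\[
n=(F_i^s-F_0^s)_{i=1}^k,\qquad \ell=n/\eta,\qquad v=P(x-c).
\]
In the limit $s\to\infty$, the rows of $Dn(c)$ are the vectors $y_i-y_0$, which form a basis of $L^\perp$. So $(n,v)$ are coordinates on a fixed ball around $c$ for all large $s$, and they converge in $C^2$.

The posterior weights of $K_1,\dots,K_k$ are $w(\ell)=\nabla\log(1+\sum_ie^{\ell_i})$. Write $w^*=(w_1^*,\dots,w_k^*)=w(\ell^*)$ and $J=Dw(\ell^*)\succ0$. With $a=\sum_{i=0}^kw_i^*\nabla F_i^s+e_\eta$, equation \eqref{eq:ode} is $\dot x=a+Dn^\top(w(\ell)-w^*)$, that is,
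\begin{equation}\label{eq:reduced}
\begin{aligned}
\eta\,\dot\ell&=2n+\partial_sn+Dn\,a+Dn\,Dn^\top\bigl(w(\ell)-w^*\bigr),\\
\dot v&=Pa+P\,Dn^\top\bigl(w(\ell)-w^*\bigr).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:laplace} and Assumption~\ref{ass:error}, all coefficients converge in $C^1$ as functions of $(n,v)$. In the limit, at $x=c$, the quantities $n$, $\partial_sn$, $a$ and $PDn^\top$ vanish, while $Dn\,Dn^\top$ is a Gram matrix $G\succ0$.

Substitute $n=\eta\ell$. Near $(\ell^*,0)$, the right-hand side of \eqref{eq:reduced} then converges in $C^1$, as a function of $(\ell,v)$. The limit vanishes at $(\ell^*,0)$, and its Jacobian there is
\begin{equation}\label{eq:jac}
\begin{pmatrix}GJ&M\\0&\Lambda\end{pmatrix}
\end{equation}
for some matrix $M$. We write $\|\ell\|^2=\ell^\top G^{-1}\ell$, and we split $v=v_++v_-$ according to the sign of $\Lambda$.

\begin{lemma}[Local stable set]\label{lem:local}
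There are arbitrarily small $\rho,\rho'>0$, and constants $\delta_1>0$ and $s_0$, for which the box
\[
\mathcal B=\{\|\ell-\ell^*\|\le\rho,\ |v_+|\le\rho',\ |v_-|\le\rho'\}
\]
has the following properties at every time $s_1\ge s_0$.
\begin{enumerate}[label=(\roman*)]
\item The states with $|v_-|<\rho'$ whose trajectories remain in $\mathcal B$ form a $C^1$ graph $\mathcal G_{s_1}$ over the open ball $\{|v_-|<\rho'\}$. The flow maps $\mathcal G_{s_1}$ into $\mathcal G_{s_2}$ for $s_2\ge s_1$.
\item A trajectory that remains in $B(c,\delta_1)$ for all $s\ge s_1$ lies on $\mathcal G_{s_1}$ at time $s_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Existence.} For the linear part \eqref{eq:jac} we have
\[
\frac\eta2\frac d{ds}\|\ell-\ell^*\|^2=(\ell-\ell^*)^\top J(\ell-\ell^*)+(\ell-\ell^*)^\top G^{-1}Mv .
\]
Fix the ratio $\rho'/\rho$ so small that the first term dominates on the face $\|\ell-\ell^*\|=\rho$. Then take $\rho$ small and $s_0$ large. The full field \eqref{eq:reduced} points strictly outwards on this face and on $|v_+|=\rho'$, and strictly inwards on $|v_-|=\rho'$.

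Fix $v_-$ and consider the corresponding disk of values $(\ell,v_+)$. Suppose that all its trajectories leave $\mathcal B$. The exit time is continuous because exits are strict. The $(\ell,v_+)$ component of the exit point is then a retraction of the disk onto its boundary, which is impossible. So some trajectory remains in $\mathcal B$.

\smallskip
\emph{Uniqueness.} Let $(\lambda,\mu)$ be the difference of two solutions in $\mathcal B$, or a solution of the variational equation along one of them. Since $\mathcal B$ is convex, $(\eta\dot\lambda,\dot\mu)$ is obtained from $(\lambda,\mu)$ by a matrix that is as close to \eqref{eq:jac} as we wish. Choose $\vartheta>0$ so small that the form
\[
\vartheta\lambda^\top J\lambda+\vartheta\lambda^\top G^{-1}M\mu+|\Lambda\mu|^2
\]
is positive definite, and put $Q=\vartheta\eta\|\lambda\|^2+\mu^\top\Lambda\mu$. Recall that $\dot\eta=-2\eta\to0$. For $\rho$ small and $s_0$ large, there are $\kappa,\kappa'>0$ with
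\begin{equation}\label{eq:Q}
\dot Q\ge\kappa\,(|\lambda|^2+|\mu|^2)\ge\kappa'|Q| .
\end{equation}
If $Q$ is ever positive, it grows exponentially. Hence $Q\le0$ whenever $(\lambda,\mu)$ is bounded or square integrable on $[s_1,\infty)$. In that case
\begin{equation}\label{eq:cone}
|\lambda(s_1)|+|\mu_+(s_1)|\le C_{s_1}|\mu_-(s_1)|,\qquad
\int_{s_1}^\infty(|\lambda|^2+|\mu|^2)\,ds\le C|\mu_-(s_1)|^2 .
\end{equation}
Thus $\mathcal G_{s_1}$ is a Lipschitz graph. Its forward invariance follows from the strict inward condition on $|v_-|=\rho'$.

\smallskip
\emph{Smoothness.} Fix a point of the graph. The square integrable solutions of the variational equation along its trajectory form a vector space. By \eqref{eq:cone}, their initial values are linear functions of $\mu_-(s_1)$. Take pairs of distinct points of the graph tending to the given point, and divide their differences by $|\mu_-(s_1)|$. By \eqref{eq:cone} and Fatou's lemma, every subsequential limit belongs to this vector space. Every unit direction of $\mu_-$ occurs in this way. The graph is therefore strictly differentiable at each point, and hence $C^1$.

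\smallskip
\emph{Proof of (ii).} On $B(c,\delta_1)$, the first equation of \eqref{eq:reduced} reads $\eta\dot\ell=G(w(\ell)-w^*)+\mathcal R$. Since $w$ is bounded, $\mathcal R$ is uniformly small for small $\delta_1$ and large $s$, whatever the size of $\ell$. The map $w$ is the gradient of a strictly convex function. So there is $b>0$, depending on $\rho$ but not on $\delta_1$, such that
\[
\ip{\ell-\ell^*}{w(\ell)-w^*}\ge2b\,\|\ell-\ell^*\|\qquad\text{whenever }\|\ell-\ell^*\|\ge\rho .
\]
If $\|\ell-\ell^*\|\ge\rho$ at some time $s\ge s_1$, then $\frac d{ds}\|\ell-\ell^*\|\ge be^{2s}$ from that time on. This gives $\liminf\|n\|\ge b/2$, which is impossible in $B(c,\delta_1)$ for small $\delta_1$. Taking also $\delta_1<\rho'$, we conclude that the trajectory stays in the interior of $\mathcal B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
(i) Combine Lemma~\ref{lem:lyap}(i), Lemma~\ref{lem:capture}(i) and the finiteness of $\Crit\setminus K$.

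\smallskip
\noindent(ii) A trajectory that remains in $\mathcal B$ stays near $c$, so it converges to $c$. Let $\mathcal W_{s_1}\subset W(c)$ be the set of latent vectors whose state at time $s_1$ lies on $\mathcal G_{s_1}$. These sets are embedded open $C^1$ balls of dimension $d-\iota(c)$, and they increase with $s_1$.

Let $z\in W(c)$. Apply Lemma~\ref{lem:lyap}(ii) with radius $\delta_1$, and then Lemma~\ref{lem:local}(ii). For large $s_1$, the set $\mathcal W_{s_1}$ contains a neighbourhood of $z$ in $W(c)$. Thus $W(c)$ is an embedded $C^1$ submanifold and is the union of the $\mathcal W_{s_1}$. These are open in $W(c)$, because they have the same dimension. Brown's theorem \cite{Bro} states that the union of an increasing sequence of open subsets homeomorphic to $\R^j$ is homeomorphic to $\R^j$. This proves (ii).

\smallskip
\noindent(iii) Let $y=y_i$, and define $z_\eta$ by
\[
T_\eta(z_\eta)=T_\eta(z)+\sigma^{3/2}(y_i-c).
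\]
By \eqref{eq:expand}, $z_\eta\to z$. The trajectory of $z$ eventually lies in $\mathcal B$, so $F_i^s-F_j^s=O(\eta)$ along it. For $j\ne i$,
\begin{equation}\label{eq:gain}
\ip{\nabla F_i(c)-\nabla F_j(c)}{\nabla F_i(c)}=\ip{y_i-y_j}{y_i-c}=\tfrac12|y_i-y_j|^2>0 .
\end{equation}
At $T_\eta(z_\eta)$, all differences $F_i^s-F_j^s$ therefore exceed a positive multiple of $\sigma^{3/2}\gg\eta$.

As long as they stay above this initial bound, the posterior weight of $K_i$ is $1-o(1)$, and $\dot x=\nabla F_i(x)+o(1)$. By \eqref{eq:gain} the differences then increase while $x$ is in a small fixed ball around $c$. Consequently, over a fixed short time the trajectory of $z_\eta$ converges to the solution $y_i+e^{-t}(c-y_i)$ of $\dot x=\nabla F_i(x)$. Lemma~\ref{lem:capture}(ii) gives $z_\eta\notin\Sigma$ for small $\eta$, and $T(z_\eta)\to y_i$.

\smallskip
\noindent(iv) Critical points of $p_\eta$ lie in $\conv K$. By Lemma~\ref{lem:limit}(iii) they accumulate only on $\Crit$. If they tend to $c\notin K$, then the equation $\sum_iw_i\nabla F_i^s=0$ and (N1) force $(\ell,v)\to(\ell^*,0)$.

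The equation $\nabla f_s=0$ is equivalent to $(Dn\,\nabla f_s,P\nabla f_s)=0$. As a function of $(\ell,v)$, this map has the same $C^1$ limit as the right-hand side of \eqref{eq:reduced}. Since \eqref{eq:jac} is invertible, it has exactly one zero near $(\ell^*,0)$, and this zero tends to $(\ell^*,0)$. There
\[
\eta H_\eta=\sum_iw_i\nabla^2F_i^s+\eta^{-1}Dn^\top Dw(\ell)\,Dn .
\]
The block on $(\ker Dn)^\perp$ has $k$ positive eigenvalues of order $1/\eta$. The other blocks are bounded, so its Schur complement tends to $\Lambda$. This gives the signature. \qed

\begin{remark}[Barrier and sensitivity]
For $e=0$, the change of variables formula gives $\det DT_\eta(z)=\gamma(z)/p_\eta(T_\eta(z))$, where $\gamma$ is the standard Gaussian density. On $W(c)$ it follows that $\eta\log\det DT_\eta\to\frac12d_K(c)^2$. This is also the limit of $-\eta\log p_\eta(c_\eta)$. The depth of a frozen saddle is thus the exponential rate of volume expansion on its cell.
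\end{remark}

\section{Walls, folds and regularity}\label{sec:cons}
Two points of a finite set $K$ are \emph{Gabriel neighbours} \cite{Gab} if the closed ball having them as a diameter contains no other point of $K$. In general position, the critical points of index one are exactly the midpoints of these pairs. We call their cells \emph{walls}.

\begin{corollary}[Adjacency of basins]\label{cor:walls}
Let $K$ be finite and in general position, with arbitrary positive weights and any admissible error. If $y,y'$ are Gabriel neighbours, the common boundary of their basins contains the wall of $(y+y')/2$, which is homeomorphic to $\R^{d-1}$, and meets no other wall. Otherwise, the common boundary lies in finitely many submanifolds of codimension at least two.
\end{corollary}

\begin{proof}
The basins are open, so their boundaries lie in $\Sigma$. By Theorem~\ref{thm:main}(iii), the wall of $c=(y+y')/2$ lies on the boundary of both basins. It remains to show that no third basin accumulates on it.

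Let $z_n\notin\Sigma$ tend to a point of $W(c)$. There are times $s_n\to\infty$ at which the corresponding trajectories tend to $c$. Each of them later leaves a small fixed ball around $c$. In that ball $\dot v=-v+o(1)$, so the exit points accumulate on $[y,y']\setminus\{c\}$. By Lemma~\ref{lem:capture}(ii), $T(z_n)\in\{y,y'\}$ for large $n$.
\end{proof}

We now return to the bifurcations of \cite{CM}. Say that a nondegenerate fold has \emph{type $j$} if its Hessian has $j$ positive eigenvalues. The speciations of \cite{CM} are folds of type $0$. Let $\nu_j$ be the number of folds of type $j$ that create a pair as $\eta$ decreases, minus the number that destroy one, and put $\nu_{-1}=0$. In the notation of \cite{CM}, each fold is counted with the sign of $AB$.

\begin{corollary}[Sum rule]\label{cor:sum}
Let $K$ consist of $N$ points in general position, with $\mathsf E$ Gabriel pairs. Suppose that the degenerate critical points of the family $(p_\eta)_{\eta>0}$ are finitely many nondegenerate folds. Then the number of cells of codimension $j$, basins included, is $\mathbf 1_{j=0}+\nu_j+\nu_{j-1}$. In particular,
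\[
\nu_0=N-1,\qquad \nu_1=\mathsf E-N+1 .
\]
\end{corollary}

\begin{proof}
For large $\eta$ we have $H_\eta\prec0$, so there is a single critical point, a mode. The critical points remain in $\conv K$, and their number and signatures change only at folds. A fold of type $j$ creates or destroys two points, with $j$ and $j+1$ positive eigenvalues.

Near a data point $y$, $m_\eta\to y$ in $C^1$. For small $\eta$ there is thus exactly one critical point there, and it is a mode. Theorem~\ref{thm:main}(ii) and (iv) match the other critical points with the cells of $\Sigma$.
\end{proof}

If all triangles in $K$ are acute, as happens for nearly orthonormal data, then $\mathsf E=\binom N2$. In that case the net contribution of the mode-creating folds is only $N-1$ walls. The remaining walls are due to folds that do not change the number of modes.

\begin{corollary}[Regularity on domains; proof in Appendix~\ref{app:domain}]\label{cor:domain}
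Let $e=0$, and let $p_0$ have a smooth positive density on the closure of a bounded smooth domain $\Omega$. Then $T$ is a $C^\infty$ diffeomorphism of $\R^d\setminus\Sigma$ onto $\Omega$. If $d_K$ has no critical point outside $K=\overline\Omega$, and in particular if $\Omega$ is star-shaped, then $\Sigma$ is empty.
\end{corollary}

\section{Discussion and conclusions}\label{sec:disc}
Under the assumptions of Theorem~\ref{thm:main}, the frozen landscape has an exact meaning for the deterministic sampler. Each critical point that survives away from the data contributes one cell to the discontinuity set, and nothing else does. Pairs that are created and later destroyed contribute no such cell, and neither do critical points that end on the support. A change of density or an admissible score error can move the folds and the cells, but it cannot add or remove a cell.

\medskip
\noindent Several questions are not settled here.
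\begin{enumerate}[label=(\roman*)]
\item \emph{Finite noise and stochastic samplers.} Our results concern the ODE as $\eta\to0$. They do not locate the noise level at which the reverse SDE commits to a class.
\item \emph{Degenerate smooth supports.} Theorem~\ref{thm:finite} covers every finite dataset, including symmetric ones. For smooth supports that violate Assumption~\ref{ass:nondeg}, Proposition~\ref{prop:reach} still applies, but we have no cell decomposition.
\item \emph{Incidence.} We describe each cell, and for finite data in general position the two sides of each wall. We do not determine all closure relations between cells.
\item \emph{Learned scores.} Assumption~\ref{ass:error} requires the denoiser error to vanish in $C^1$ as $\eta\to0$. A network that smooths the decision boundaries at a fixed scale is outside this class.
\end{enumerate}

\appendix
\section{Technical proofs}\label{sec:proofs}

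\subsection{Proof of Lemma~\ref{lem:laplace}}\label{app:laplace}
Fix $i$, write $q=q_i(x)$, and let $Y$ have the posterior law conditioned on $K_i$. Put $\phi_x(y)=\frac12(|x-y|^2-|x-q|^2)$. Differentiation under the integral gives
\begin{equation}\label{eq:derivs}
\begin{aligned}
\nabla F_i^s&=\E Y-x, & \nabla^2F_i^s&=\Cov\Bigl(\frac{Y-q}\sigma\Bigr)-I,\\
\partial_sF_i^s&=-2F_i^s-\E|x-Y|^2,\qquad & \nabla\partial_sF_i^s&=-2\sigma\Cov\Bigl(\frac{Y-q}\sigma,\frac{\phi_x(Y)}\eta\Bigr).
\end{aligned}
\end{equation}
Near $y_i$, parametrize the piece, or its boundary, by coordinates $\alpha$ centred at $q$ and depending smoothly on $x$. For a domain add the depth $h\ge0$; otherwise set $h=0$. For an isolated point there are no coordinates.

By (N2), the following hold uniformly for $x$ in a small closed ball. We have $\phi_x\ge\kappa(|\alpha|^2+h)$ in the chart and $\phi_x\ge\kappa$ on the rest of $K_i$, for some $\kappa>0$. Moreover,
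\[
\phi_x=\tfrac12\alpha^\top B_x\alpha+|x-q|\,h+o(|\alpha|^2+h),
\]
where $B_x\succ0$ is continuous in $x$.

Substitute $\alpha=\sigma\alpha'$ and $h=\eta h'$, and apply dominated convergence along any sequence $x_n\to x$, $\eta_n\to0$. The density is continuous and positive. Hence $\int_{K_i}e^{-\phi_x/\eta}dp_0$ is comparable to a fixed power of $\sigma$, and all joint moments of $(Y-q)/\sigma$ and $\phi_x(Y)/\eta$ converge. Since the sequence is arbitrary, the convergence is uniform in $x$.

Thus $F_i^s\to F_i$ uniformly. By \eqref{eq:derivs} its first two derivatives converge uniformly, necessarily to those of $F_i$. The second line of \eqref{eq:derivs} tends to zero uniformly. \qed

\subsection{Proof of Corollary~\ref{cor:domain}}\label{app:domain}
By Lemma~\ref{lem:capture}(i), $T$ is defined outside $\Sigma$ and takes values in $\overline\Omega$. We first show that no trajectory converges to $\partial\Omega$.

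Suppose that one does. For large $s$ write $x=q+\sigma u\,\mathbf n$, where $q$ is the nearest boundary point and $\mathbf n$ is the inner normal at $q$. The signed distance $\sigma u$ has gradient $\mathbf n$, so
\[
\dot u=u+\sigma^{-1}\ip{\mathbf n}{m_\eta-x}=\sigma^{-1}\ip{\mathbf n}{m_\eta-q}.
\]
For $y\in\overline\Omega$ we have $\ip{\mathbf n}{y-q}\ge-C|y-q|^2$. When $u\le0$, \eqref{eq:conc} then gives $\dot u\ge-C\sigma\log(1/\eta)$, which is integrable in $s$. Hence $u\ge-U$ for some $U\ge2$.

The rescaled posterior of $(Y-x)/\sigma$ is a standard Gaussian weighted by the data density at $x+\sigma\,\cdot$. That density is bounded, and it is positive and uniformly continuous on $\overline\Omega$. Enlarging $U$, we obtain $|m_\eta-x|\le\sigma$ whenever $u\ge U$ and $s$ is large. For $|u|\le U$, dominated convergence gives, uniformly,
\[
\dot u=\E[\,u+Z\mid u+Z>0\,]+o(1),\qquad Z\sim\mathcal N(0,1).
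\]
For large $s$ this is bounded below by a positive constant. So $u\ge U$ from some time on. Then $\dot u\ge u-1$, and $\sigma(u-1)$ is positive and nondecreasing. This contradicts $\sigma u\to0$. Hence $T$ takes values in $\Omega$.

Since the density is smooth and positive, $S_\eta$ extends smoothly to $\eta=0$ over $\Omega$. Every $y\in\Omega$ is therefore the value at $\eta=0$ of exactly one solution of $dx/d\eta=-\frac12S_\eta(x)$. The map from $y$ to the latent vector of that solution is an injective smooth local diffeomorphism, and it is the inverse of $T$ on $\R^d\setminus\Sigma$.

Finally, if $\Crit=K$, then $\Sigma=\emptyset$ by Lemma~\ref{lem:lyap}(i). Section~\ref{sec:examples} shows that this holds for star-shaped domains. \qed

\end{document}
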